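# A short proof of the Bernstein–von Mises theorem for semiparametric Bayesian doubly robust estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo, Graham and McCoy (2023) obtain a doubly robust posterior for a treatment effect from the exponentially tilted empirical likelihood, and their main result is a Bernstein–von Mises theorem. We give a short proof. The arithmetic–geometric mean inequality bounds the likelihood over the whole parameter space, a Taylor expansion of the exponential function gives its pointwise limit, and dominated convergence completes the argument. We assume a compact parameter space, a unique interior root of the population estimating equation, nonsingular Jacobian and covariance matrices, a square-integrable envelope for the estimating function, a local integrable envelope for its continuous derivative, and a prior density that is continuous and positive at the root. For a fixed propensity score, the convergence in total variation holds almost surely. A strongly consistent estimate of the score parameter is also allowed if the conditions hold uniformly in that parameter. The normal approximation is centered at the M-estimator. We show that the printed statement, which centers it at the true value, needs this correction, and that positivity of the prior density cannot be omitted.

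*MSC:* 62D20, 62F15, 62G20

*Keywords:* Bernstein–von Mises theorem; Causal inference; Double robustness; Empirical likelihood; Exponential tilting

## 1. Introduction

Treatment effects in observational studies are usually estimated with the help of an outcome regression (OR) model, a propensity score (PS) model, or both. Adding the fitted PS to the OR as a covariate gives an estimator that remains consistent when one of the two models is wrong (Robins et al., 1992). This estimator is defined by estimating equations, so it supplies no likelihood for a Bayesian analysis. Luo et al. (2023), henceforth LGM, use the exponentially tilted empirical likelihood (ETEL) of Schennach (2005) for this purpose. Their main result, Theorem 4.2, is the asymptotic normality of the resulting posterior.

The difficulty in such a theorem lies in the tails, because the ETEL is defined through an optimization problem and may vanish on part of the parameter space. Chib et al. (2018) assume that the likelihood ratio is exponentially small in $n$ outside each neighborhood of the true value. This assumption is retained by Kim et al. (2023) and, recently, by Wang et al. (2026). In the work closest to ours, Yiu et al. (2020) prove a bound of order $\exp\{-\delta(n-1)^{1/2}\}$ outside fixed neighborhoods and establish a Bernstein–von Mises theorem. A bound of that kind leaves the distances between $n^{-1/2}$ and a constant to a separate argument. Accordingly, LGM impose conditions on second derivatives and exponential moments, divide the integral into three regions, and refer to lemmas of Chib et al. (2018) and Yiu et al. (2020) for the estimates. Tang and Yang (2021) give nonasymptotic results for risk minimization. For the ordinary empirical likelihood, see Ghosh and Chaudhuri (2019) on consistency, and Sueishi (2024) and Ng et al. (2025) on asymptotic normality.

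In this paper, we use one finite-sample inequality at all distances. It bounds the ETEL by an exponential function of the sample moment and therefore supplies an integrable envelope. The likelihood then needs to be approximated at only one local parameter value at a time. Under the assumptions summarized in the abstract and stated in Section 3, we obtain the following:

1. A self-contained proof of the Bernstein–von Mises theorem, centered at the M-estimator. It never differentiates the likelihood or the Lagrange multiplier with respect to the parameter. Beyond elementary analysis, it uses only the uniform strong law of large numbers.
2. A stronger conclusion from fewer regularity conditions. Assumptions 4.8–4.10 of LGM are not needed, second moments suffice, and the convergence is almost sure and includes all posterior moments.
3. Posterior consistency for the treatment effect when either working model is correct, as a consequence of the same theorem.

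The ingredients have precedents. Our inequality is weak duality for the empirical likelihood of Owen (2001), evaluated at a multiplier of order $n^{-1/2}$ in the direction of the sample moment. Newey and Smith (2004, Lemma A3) use such a multiplier to study point estimators. The quadratic limit is standard (Newey and Smith, 2004; Schennach, 2007), and we state it for arrays, as Hjort et al. (2009) do for the ordinary empirical likelihood. Combining a local limit with a tail envelope goes back at least to Ibragimov and Has'minskii (1981); see Miller (2021) for generalized posteriors. Our contribution is to observe that the duality bound already provides the envelope for the ETEL posterior, and to reduce the proof accordingly.

Section 2 describes the model and the posterior. Section 3 states the theorem and its consequences for double robustness. Section 4 gives two examples concerning the formulation of the theorem, and Section 5 concludes. The proofs are in the appendices.

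## 2. Background

### 2.1. Regression on the propensity score

Let $Z_i=(Y_i,D_i,X_i)$ be independent copies of $Z=(Y,D,X)$, consisting of an outcome, a binary treatment and confounders. Suppose that

$$
Y=\theta_0D+h_0(X,\beta_0)+\epsilon,\qquad \mathbb E(\epsilon\mid D,X)=0,\qquad \mathbb E\epsilon^2<\infty. \tag{2.1}
$$

In the absence of unmeasured confounding, $\theta_0$ is the average treatment effect. Given working models $h_1(x,\beta)$ and $e(x;\gamma)\in[0,1]$, write $\xi=(\theta,\beta,\phi)\in\Xi\subset\mathbb R^p$ and

$$
\mathbf U(z;\xi,\gamma)=
\begin{pmatrix} d\\ \partial h_1(x,\beta)/\partial\beta\\ e(x;\gamma)\end{pmatrix}
\{y-\theta d-h_1(x,\beta)-\phi e(x;\gamma)\}. \tag{2.2}
$$

With $\hat\gamma$ the fitted PS parameter, put

$$
\mathbf U_i(\xi)=\mathbf U(Z_i;\xi,\hat\gamma),\qquad \bar{\mathbf U}_n(\xi)=\frac1n\sum_{i=1}^n\mathbf U_i(\xi).
$$

The M-estimator $\hat\xi$ solves $\bar{\mathbf U}_n(\xi)=\mathbf 0$. A dot denotes differentiation in $\xi$, and $\|\cdot\|$ is the Euclidean or operator norm.

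### 2.2. The tilted likelihood and its posterior

For $a_1,\dots,a_n\in\mathbb R^p$, call a probability vector $(p_1,\dots,p_n)$ *feasible* if $\sum_ip_ia_i=\mathbf 0$. If feasible vectors exist, exactly one of them minimizes the strictly convex function $\sum_ip_i\log(np_i)$. For this minimizer, define

$$
L(a_1,\dots,a_n)=\prod_{i=1}^n np_i.
$$

Set $L=0$ if there is no feasible vector. Then $0\le L\le1$, and $L$ is unchanged when all the $a_i$ are multiplied by the same positive number. It is Borel measurable: on the closed set where feasible vectors exist, the minimizer is the limit as $m\to\infty$ of the minimizers of $\sum_ip_i\log(np_i)+m\|\sum_ip_ia_i\|^2$, which are continuous in the $a_i$.

For a prior density $\pi_0$ on $\Xi$, the posterior of LGM is

$$
\Pi^n(d\xi)\propto\pi_0(\xi)L_n(\xi)\,d\xi,\qquad L_n(\xi)=L\{\mathbf U_1(\xi),\dots,\mathbf U_n(\xi)\}. \tag{2.3}
$$

## 3. Asymptotic properties: Double robustness

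One theorem covers both kinds of misspecification. Let $\Gamma$ be a compact set of PS parameters and let $\gamma^*\in\Gamma$. The choice $\Gamma=\{\gamma^*\}$ corresponds to a fixed score.

**Assumption 3.1.** The set $\Xi$ is compact. The function $u(\xi)=\mathbb E\mathbf U(Z;\xi,\gamma^*)$ has exactly one zero $\xi^*$ in $\Xi$, and $\xi^*$ is an interior point.

**Assumption 3.2.** The prior density $\pi_0$ is continuous and positive at $\xi^*$.

**Assumption 3.3.** The function $\mathbf U$ is continuous in $(\xi,\gamma)\in\Xi\times\Gamma$, and $M(z)=\sup_{\Xi\times\Gamma}\|\mathbf U(z;\xi,\gamma)\|$ satisfies $\mathbb EM(Z)^2<\infty$.

**Assumption 3.4.** For some closed ball $B_0\subset\Xi$ centered at $\xi^*$, the derivative $\dot{\mathbf U}$ exists and is continuous on $B_0\times\Gamma$, and $\mathbb E\sup_{B_0\times\Gamma}\|\dot{\mathbf U}(Z;\xi,\gamma)\|<\infty$.

**Assumption 3.5.** The matrices $\mathcal I=\mathbb E(\mathbf U\mathbf U^\top)$ and $\mathcal J=-\mathbb E\dot{\mathbf U}$, evaluated at $(\xi^*,\gamma^*)$, are nonsingular.

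**Assumption 3.6.** Almost surely, $\hat\gamma\in\Gamma$ for all large $n$ and $\hat\gamma\to\gamma^*$.

The assumptions and proofs of LGM suppress $\gamma$ and treat the score as fixed. In that case Assumption 3.6 is automatic, and Assumptions 3.1 and 3.3–3.5 follow from their compactness condition and their Assumptions 4.1 and 4.4–4.7. Assumption 3.2 is the form in which their proof uses the prior: it passes to the limit $\pi_0(\xi^*)$ and divides by it. Their Assumption 4.2 mentions only continuity and support, which is not sufficient (Section 4.2).

Write $\mathbf V=\mathcal J^{-1}\mathcal I\mathcal J^{-\top}$, and let $\varphi_{\mathbf V}$ be the $N_p(\mathbf 0,\mathbf V)$ density.

**Theorem 3.1** (Bernstein–von Mises). *Under Assumptions 3.1–3.6, the following statements hold almost surely. For all large $n$, the posterior is well defined and $\bar{\mathbf U}_n$ has exactly one zero $\hat\xi$ in $\Xi$. Moreover, $\hat\xi\to\xi^*$, and the posterior density $\pi_n$ of $w=\sqrt n(\xi-\hat\xi)$ satisfies*

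$$
\int_{\mathbb R^p}(1+\|w\|)^k\,|\pi_n(w)-\varphi_{\mathbf V}(w)|\,dw\to0\qquad\text{for every }k\ge0. \tag{3.1}
$$

*In particular, with the supremum taken over Borel sets,*

$$
\sup_A\left|\Pi^n\{\sqrt n(\xi-\hat\xi)\in A\}-N_p(\mathbf 0,\mathbf V)(A)\right|\to0, \tag{3.2}
$$

*and $\Pi^n(\|\xi-\xi^*\|<\varepsilon)\to1$ for every $\varepsilon>0$.*

The proof is in Appendices A and B. It applies along any subsequence. Hence, if $\hat\gamma\to\gamma^*$ only in probability and $\Pr(\hat\gamma\in\Gamma)\to1$, the conclusions hold in probability.

Statement (3.2) is the one that Appendix C of LGM sets out to prove, with almost sure convergence in place of convergence in probability. Their printed Theorem 4.2 has the true value in place of $\hat\xi$, and Section 4.1 shows that this version is false.

### 3.1. Correct OR with an arbitrary PS

**Corollary 3.1.** *Suppose that (2.1) and Assumptions 3.1–3.6 hold, that $h_1(\cdot,\beta_0)=h_0(\cdot,\beta_0)$, and that $\xi_0=(\theta_0,\beta_0,0)\in\Xi$. Then Theorem 3.1 holds with $\xi^*=\xi_0$.*

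This gives Theorem 4.2 of LGM with the corrected center. It also gives their consistency result, Theorem 4.1, for priors satisfying Assumption 3.2.

### 3.2. Correct PS with an arbitrary OR

**Corollary 3.2.** *Suppose that (2.1) and Assumptions 3.1–3.6 hold, and that $e(X;\gamma^*)=\Pr(D=1\mid X)$. Then Theorem 3.1 holds with $\xi^*=(\theta_0,\beta^*,\phi^*)$ for some $\beta^*$ and $\phi^*$.*

This is the corresponding form of Corollaries 4.1 and 4.2 of LGM. They take their Assumption 4.12 to identify the pseudo-true value, whereas we state the identification directly in Assumption 3.1. Uniqueness is a real requirement, since several regular roots produce a mixture of normal distributions (Tang and Yang, 2021, Theorem 1). When $h_1$ is linear in $\beta$, the function $u$ is affine and uniqueness follows from Assumption 3.5.

Under either corollary, the posterior of $\theta$ concentrates at $\theta_0$, and that of $\sqrt n(\theta-\hat\theta)$ converges in total variation to $N(0,\mathbf V_{11})$.

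## 4. Examples

In both examples the score is fixed and Assumptions 3.1 and 3.3–3.5 hold. Put $\Delta_n=\sqrt n(\hat\xi-\xi^*)$. Identity (B.3) below, evaluated at $\xi^*$, gives $\{\mathcal J+o(1)\}\Delta_n=\sqrt n\,\bar{\mathbf U}_n(\xi^*)$. The central limit theorem therefore yields $\Delta_n\xrightarrow{d}N_p(\mathbf 0,\mathbf V)$.

### 4.1. Example 1: Centering at the true value

Let the prior satisfy Assumption 3.2. By (3.2), the posterior of $\sqrt n(\xi-\xi^*)$ is within $o(1)$ of $N_p(\Delta_n,\mathbf V)$ in total variation. The distance between $N_p(\delta,\mathbf V)$ and $N_p(\mathbf 0,\mathbf V)$ is $2\Phi(\|\mathbf V^{-1/2}\delta\|/2)-1$, where $\Phi$ is the standard normal distribution function. Thus

$$
\sup_A\left|\Pi^n\{\sqrt n(\xi-\xi^*)\in A\}-N_p(\mathbf 0,\mathbf V)(A)\right|\xrightarrow{d}2\Phi(R/2)-1,\qquad R\ge0,\quad R^2\sim\chi_p^2.
$$

The limit is positive almost surely, so the version centered at the true value fails in every such model. Restricting $A$ to subsets of $\Xi$ does not help, because for $\delta\ne\mathbf 0$ the two normal densities agree only on a hyperplane.

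### 4.2. Example 2: A prior density that vanishes at the root

Take $\pi_0(\xi)\propto\|\xi-\xi^*\|^2$ on $\Xi$. This density is continuous and has $\xi^*$ in its support. The posterior density of $w$ is proportional to $\|w+\Delta_n\|^2$ times the posterior density under the uniform prior. Apply (3.1) to the uniform prior with $k=2$. Since $\Delta_n$ is tight, we obtain $\int|\pi_n-g_{\Delta_n}|\to0$ in probability, where

$$
g_\delta(w)=\frac{\|w+\delta\|^2\varphi_{\mathbf V}(w)}{\|\delta\|^2+\operatorname{tr}\mathbf V}.
$$

The function $\delta\mapsto\int|g_\delta-\varphi_{\mathbf V}|$ is continuous and strictly positive. Hence (3.2) fails, even in probability.

## 5. Discussion

The proof separates two properties of the tilted weights. The tail bound uses only their feasibility, so it needs no information about the size or existence of the Lagrange multiplier. Their exponential form is used only at points $\hat\xi+w/\sqrt n$ with $w$ fixed, where the multiplier is easy to construct. This separation removes both the intermediate region of integration and the need for a uniform expansion of the likelihood.

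The regression structure (2.2) is used only in the corollaries. Theorem 3.1 therefore holds for any system of $p$ equations in $p$ parameters that satisfies Assumptions 3.1–3.6, including regressions with treatment interactions.

With a fixed score, $\mathbf V$ is also the limiting sampling covariance of $\sqrt n(\hat\xi-\xi^*)$. With an estimated score, that covariance may contain a contribution from $\hat\gamma$. The theorem then still describes the shape of the posterior, but we make no claim about frequentist coverage.

## Appendix A. Two deterministic lemmas

**Lemma A.1** (Global bound). *If $\sigma>0$ and $\sum_i\|a_i\|^2\le\sigma^2$, then*

$$
L(a_1,\dots,a_n)\le2\exp\left\{-\frac{\|\sum_ia_i\|}{2\sigma}\right\}.
$$

**Proof.** We may assume that feasible weights exist. Let $b=\sum_ia_i$, choose a unit vector $v$ with $v^\top b=\|b\|$, and put $x_i=v^\top a_i/(2\sigma)$. Then $\sum_ix_i=\|b\|/(2\sigma)$ and $\sum_ix_i^2\le1/4$. In particular, $|x_i|\le1/2$.

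Feasibility gives $\sum_ip_i(1+x_i)=1$, so the arithmetic–geometric mean inequality gives $\prod_inp_i(1+x_i)\le1$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$
L\le\prod_i(1+x_i)^{-1}\le\exp\left\{\frac14-\frac{\|b\|}{2\sigma}\right\}.\qquad\square
$$

We use the following elementary fact twice. If continuous functions on a compact set converge uniformly to a function with a unique minimizer, then their minimizers converge to that point.

**Lemma A.2** (Pointwise limit). *Suppose that the vectors $a_{n1},\dots,a_{nn}\in\mathbb R^p$ satisfy*

$$
\sum_ia_{ni}\to b,\qquad\sum_ia_{ni}a_{ni}^\top\to S,\qquad\max_i\|a_{ni}\|\to0,
$$

*with $S$ positive definite. Then $L(a_{n1},\dots,a_{nn})\to\exp(-b^\top S^{-1}b/2)$.*

**Proof.** We have $\sum_i\|a_{ni}\|^3\le\max_i\|a_{ni}\|\sum_i\|a_{ni}\|^2\to0$, and $|e^x-1-x-x^2/2|\le|x|^3$ for $|x|\le1$. Therefore

$$
F_n(\lambda):=\sum_i\left(e^{\lambda^\top a_{ni}}-1\right)\to F(\lambda):=\lambda^\top b+\tfrac12\lambda^\top S\lambda
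$$

uniformly on bounded sets. The unique minimizer of $F$ is $\lambda_*=-S^{-1}b$. Let $\lambda_n$ minimize $F_n$ on the closed unit ball about $\lambda_*$. Then $\lambda_n\to\lambda_*$, so $\lambda_n$ is eventually interior and $\nabla F_n(\lambda_n)=\mathbf 0$. This says that the probabilities

$$
p_i=\frac{e^{\lambda_n^\top a_{ni}}}{n+F_n(\lambda_n)}
$$

are feasible.

They are also optimal. Since $\log(np_i)$ is affine in $a_{ni}$, the sum $\sum_iq_i\log(np_i)$ takes the same value for every feasible $q$. Hence

$$
\sum_iq_i\log(nq_i)-\sum_ip_i\log(np_i)=\sum_iq_i\log(q_i/p_i)\ge0.
$$

Consequently,

$$
\log L=\lambda_n^\top\sum_ia_{ni}-n\log\left\{1+\frac{F_n(\lambda_n)}n\right\}\to\lambda_*^\top b-F(\lambda_*)=-\tfrac12b^\top S^{-1}b.\qquad\square
$$

## Appendix B. Proof of Theorem 3.1

We use the uniform strong law in the following form (Jennrich, 1969, Theorem 2). Let $g(z,t)$ be measurable in $z$ and continuous in $t$ on a compact Euclidean set, with $\mathbb E\sup_t|g(Z,t)|<\infty$. Then $n^{-1}\sum_ig(Z_i,t)$ converges almost surely, uniformly in $t$, to the continuous function $\mathbb Eg(Z,t)$.

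Apply this to the entries of $\mathbf U$, $\mathbf U\mathbf U^\top$ and $\dot{\mathbf U}$, with $t=(\xi,\gamma)$. Since $\hat\gamma\to\gamma^*$, almost surely

$$
\bar{\mathbf U}_n\to u,\qquad \frac1n\sum_i\mathbf U_i\mathbf U_i^\top\to S,\qquad\dot{\bar{\mathbf U}}_n\to G, \tag{B.1}
$$

uniformly on $\Xi$, $\Xi$ and $B_0$, respectively. The limits are continuous, with $S(\xi^*)=\mathcal I$ and $G(\xi^*)=-\mathcal J$.

Also, $n^{-1}\sum_iM(Z_i)^2$ converges almost surely to a finite limit, which forces $M(Z_n)^2/n\to0$. With $\sigma^2=1+\mathbb EM(Z)^2$, it follows that

$$
\frac1n\sum_iM(Z_i)^2\le\sigma^2\ \text{ eventually},\qquad\frac{\max_{i\le n}M(Z_i)}{\sqrt n}\to0. \tag{B.2}
$$

Fix a data sequence for which Assumption 3.6, (B.1) and (B.2) hold, and take $n$ large. The rest of the proof is deterministic.

*Step 1: The sample moment.* Let $3c>0$ be the smallest singular value of $\mathcal J$. Choose a closed ball $B\subset B_0$ centered at $\xi^*$ on which $\pi_0$ is bounded and $\|G+\mathcal J\|\le c$. By (B.1), $\|\dot{\bar{\mathbf U}}_n+\mathcal J\|\le2c$ on $B$, so $\dot{\bar{\mathbf U}}_n$ is invertible there.

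Let $\hat\xi$ minimize $\|\bar{\mathbf U}_n\|^2$ on $\Xi$. By (B.1) and Assumption 3.1, $\hat\xi\to\xi^*$. Thus $\hat\xi$ is interior to $B$, and the first-order condition $\dot{\bar{\mathbf U}}_n(\hat\xi)^\top\bar{\mathbf U}_n(\hat\xi)=\mathbf 0$ gives $\bar{\mathbf U}_n(\hat\xi)=\mathbf 0$. For $\xi\in B$, we therefore have

$$
\bar{\mathbf U}_n(\xi)=H_n(\xi)(\xi-\hat\xi),\qquad H_n(\xi)=\int_0^1\dot{\bar{\mathbf U}}_n\{\hat\xi+t(\xi-\hat\xi)\}\,dt. \tag{B.3}
$$

Here $\|H_n+\mathcal J\|\le2c$ on $B$, and $H_n(\xi_n)\to-\mathcal J$ whenever $\xi_n\to\xi^*$. By compactness, $\|u\|$ is bounded away from zero on $\Xi\setminus B$. Hence, for some $\eta>0$,

$$
\|\bar{\mathbf U}_n(\xi)\|\ge c\|\xi-\hat\xi\|\ \text{ on }B,\qquad\|\bar{\mathbf U}_n(\xi)\|\ge\eta\ \text{ on }\Xi\setminus B. \tag{B.4}
$$

In particular, $\hat\xi$ is the only zero.

*Step 2: The envelope.* By (B.2), Lemma A.1 applies to $a_i=\mathbf U_i(\xi)/\sqrt n$ and gives

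$$
L_n(\xi)\le2\exp\left\{-\frac{\sqrt n\,\|\bar{\mathbf U}_n(\xi)\|}{2\sigma}\right\}\qquad\text{for all }\xi\in\Xi. \tag{B.5}
$$

*Step 3: The limit.* Fix $w$, and put $\xi_n=\hat\xi+w/\sqrt n$ and $a_{ni}=\mathbf U_i(\xi_n)/\sqrt n$. By (B.1)–(B.3),

$$
\sum_ia_{ni}=H_n(\xi_n)w\to-\mathcal Jw,\qquad\sum_ia_{ni}a_{ni}^\top\to\mathcal I,\qquad\max_i\|a_{ni}\|\to0.
$$

Since $\mathcal J^\top\mathcal I^{-1}\mathcal J=\mathbf V^{-1}$, Lemma A.2 gives $L_n(\xi_n)\to\exp(-w^\top\mathbf V^{-1}w/2)$.

*Step 4: Integration.* Define

$$
f_n(w)=(\pi_0L_n)(\hat\xi+w/\sqrt n),\qquad f(w)=\pi_0(\xi^*)\,e^{-w^\top\mathbf V^{-1}w/2},
$$

with $f_n(w)=0$ when $\hat\xi+w/\sqrt n\notin\Xi$. Let $W_n=\sqrt n(B-\hat\xi)$. By Step 3 and Assumption 3.2, $f_n1_{W_n}\to f$ pointwise. By (B.4) and (B.5),

$$
f_n(w)1_{W_n}(w)\le2\Big(\sup_B\pi_0\Big)e^{-c\|w\|/(2\sigma)}.
$$

The same two bounds and $\int\pi_0=1$ give

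$$
\int_{W_n^c}(1+\|w\|)^kf_n(w)\,dw\le2n^{p/2}(1+\sqrt n\operatorname{diam}\Xi)^k\,e^{-\eta\sqrt n/(2\sigma)}\to0.
$$

Dominated convergence now yields $\int(1+\|w\|)^k|f_n-f|\,dw\to0$. In particular, $\int f_n\to\int f>0$, so the posterior is well defined. As $\pi_n=f_n/\int f_n$ and $\varphi_{\mathbf V}=f/\int f$, we obtain (3.1). The case $k=0$ gives (3.2), and consistency follows from (3.2) and $\hat\xi\to\xi^*$. $\square$

## Appendix C. Proofs of Corollaries 3.1 and 3.2

For Corollary 3.1, the residual in (2.2) equals $\epsilon$ at $\xi_0$. Conditioning on $(D,X)$ gives $u(\xi_0)=\mathbf 0$, so $\xi^*=\xi_0$ by uniqueness.

For Corollary 3.2, write $e=e(X;\gamma^*)$. The residual at $\xi^*$ has the form

$$
r=(\theta_0-\theta^*)D+q(X)+\epsilon
$$

for some function $q$. The variable $(D-e)r$ is the difference between the first and last coordinates of $\mathbf U(Z;\xi^*,\gamma^*)$, so it is integrable with mean zero. It follows that $(D-e)q(X)$ is integrable as well. Using $\mathbb E(D-e\mid X)=0$ and $\mathbb E(\epsilon\mid D,X)=0$, we obtain

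$$
0=\mathbb E\{(D-e)r\}=(\theta_0-\theta^*)\,\mathbb E\{e(1-e)\}.
$$

If $\mathbb E\{e(1-e)\}=0$, then $D=e$ almost surely. Two coordinates of $\mathbf U$ would then coincide and $\mathcal I$ would be singular. Hence $\theta^*=\theta_0$. $\square$
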